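# Verification Schedules and the Universality of Undirected Majority Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a well-mixed population with majority updates, the cheapest way out of a wrong consensus is to verify at the highest available rate. We determine what remains of this principle when agents sample their neighbors in a graph. Our main result is that three-majority dynamics on simple, unweighted, undirected graphs simulates, to any accuracy, every finite asynchronous system of monotone label-symmetric rules, including directed ones, and no other spin system. We then characterize the recovery probabilities that a network can assign to finitely many verification schedules run on a common time scale. There is only one constraint: a schedule does at least as well as any schedule that it dominates pointwise after a time shift. In particular, on a suitable graph an arbitrarily small budget per agent recovers with probability near one when spread evenly, and with probability near zero when spent in a pulse. The simulation also gives a planar periodic graph with a positive peak-rate barrier. All results hold for every odd sample size of at least three.

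## 1 Introduction

A check writes the correct value into one randomly chosen agent. Whether the correction lasts depends on what the other agents are doing at that moment, so a verification budget has a shape as well as a size.

Gupta [1] analyzed this problem for a well-mixed population of $N$ agents. With three-majority updates, leaving a unanimous wrong state takes about $N\log2$ checks. In the deterministic limit they are best spent at the maximal rate, and no budget suffices if that rate is at most $1/9$. Nonexchangeable networks are left open. The natural question is which timing principles hold on every network.

Undirected graphs look like a favorable case, since every edge is read from both ends and every agent uses the same rule and clock rate. If agents copy a single neighbor, there is indeed a universal law. Tracing the final value backward in time shows that $B$ checks per agent recover with probability $1-e^{-B}$, whatever the connected graph and the schedule.

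With three samples, reciprocity imposes no restriction at all. Theorem 2 shows that the choice of graph alone can produce one-way influence, arbitrary update rates, and arbitrary monotone label-symmetric rules.

This settles the timing question. Write $u\preceq v$ if a time shift of the schedule $v$ checks at least as fast as $u$ at every moment. Theorem 5 shows that numbers $p(u)$, indexed by finitely many nonzero schedules, can be approximated by recovery probabilities on one connected graph, at one time scale, if and only if

$$u\preceq v\quad\Longrightarrow\quad p(u)\le p(v).\tag{1}$$

No comparison by total budget, peak rate, or concentration is valid across networks.

## 2 Related work and contribution boundary

Kumar et al. [2] compare early and late influence in a well-mixed urn, and [1] observes that terminal loss need not favor early checks. Our objective is eventual recovery, and we keep the response fixed while varying the graph. Constant-rate verification on graphs is known as biased opinion dynamics [3, 4]. For sampled majorities, Cruciani et al. [5] prove a critical rate when the minimum degree is $\omega(\log N)$. Berger's dynamic monopolies [6] overturn a large population from a few chosen vertices, whereas our targets are uniformly random.

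Deterministic majority dynamics on undirected lattices can evaluate Boolean circuits [7]. The closest antecedent of our simulation theorem is the work of Stahl, Lake, and Khemani [8]. They simulate general active dynamics with designed Brownian ratchets and pumps, including a two-bath Ising model that imitates Toom's rule. Obtaining directed dynamics from a ratchet is therefore not a new idea. Here no coupling, bath, rate, or rule can be designed, and only the edge set is free.

We use several classical devices: averaging over fast variables [9], restoration of a weak majority [10], generation of monotone self-dual functions by majority gates [11], grid quorums [12], and Toom's stability theorem [13]. Designing graphs from stars has a precedent in evolutionary amplifiers [14]. The contributions are the one-way link for sampled majority, the two exact characterizations, and their application to peak capacity.

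## 3 An asynchronous verification model on a graph

Each vertex of a simple undirected graph $G$ holds $1$ (correct) or $0$ (wrong) and has a rate-one Poisson clock. Fix an odd $h\ge3$. In an ordinary update, a vertex samples $h$ neighbors with replacement and adopts their majority. If a fraction $s$ of its neighbors disagree with it, it flips with probability $g(s)=\mathbb P(\mathrm{Bin}(h,s)>h/2)$. With $q=(h+1)/2\ge2$ and some $c>0$,

$$g(1-s)=1-g(s),\qquad g(s)=cs^q+O(s^{q+1}),\qquad 0<\theta:=g(1/3)<1/3.$$

A *schedule* is a nonnegative step function $u$ with bounded support in $[0,\infty)$, extended by zero to $\mathbb R$. Its fuel is $B(u)=\int u$. To run $u$ at *time scale* $T$, replace each update at time $t$, independently with probability $u(t/T)/T$, by a check that writes $1$. On $N$ vertices, the expected number of checks is $NB(u)$ for every $T$.

For finite connected $G$, let $\mathrm{Rec}_{G,T}(u)$ be the probability of eventual correct consensus from the all-wrong state. We write $u\preceq v$ if, for some $s\in\mathbb R$, $u(t)\le v(t+s)$ for almost every $t$.

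### 3.1 Voting systems

A *voting function* is a monotone Boolean function with $f(\mathbf 1-x)=1-f(x)$. In a *voting system* on a finite set $V$, node $v$ adopts $f(x)$ at a rate $\lambda_{v,f}\ge0$, for each voting function $f$ of the state $x$. Its flip rate is

$$c_v(x)=\sum_f\lambda_{v,f}\,\mathbf 1\{f(x)\ne x_v\}.\tag{2}$$

The system has *resets* $u$ if each node is also set to $1$ at rate $u(t)$. A *frozen* node never changes. More generally, a *spin system* is any Markov chain on $\{0,1\}^V$ that flips one coordinate at a time.

### 3.2 Fast variables

We need the finite-state case of a standard averaging principle [9].

**Lemma 1 (Averaging).** *Let $A,L$ be Markov generators on a finite set, and let $\Pi=\lim_{t\to\infty}e^{tA}$. For $t>0$, as $R\to\infty$,*
$$e^{t(RA+L)}\longrightarrow e^{t\Pi L\Pi}\,\Pi.$$

*Proof.* Put $L_R=RA+L$. Since $\operatorname{ran}A=\ker\Pi$, there is a linear map $\Psi$ with $A\Psi=(\Pi-I)L$. For $\varphi\in\operatorname{ran}\Pi$, let $\varphi_s=e^{s\Pi L}\varphi$. The $s$-derivative of $e^{(t-s)L_R}(\varphi_s+\Psi\varphi_s/R)$ is $O(1/R)$, which proves the claim on $\operatorname{ran}\Pi$. For $\varphi\in\ker\Pi$, contraction after time $R^{-1/2}$ gives
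$$\|e^{tL_R}\varphi\|_\infty\le\|e^{\sqrt R A}\varphi\|_\infty+O(R^{-1/2})\to0.\qquad\square$$

In most applications, $A$ moves a set of fast nodes and has a unique stationary law $\pi_x$ for each state $x$ of the slow nodes. In the limit, the slow rates are averaged over $\pi_x$, and the fast nodes have conditional law $\pi_x$. We call this *eliminating* the fast nodes. Resets belong to $L$, so resets of eliminated nodes have no effect. Schedules are handled one constant piece at a time.

## 4 Universality of undirected majority networks

**Theorem 2 (Simulation and its converse).** *There is $\kappa=\kappa(h)>0$ with the following property. Fix a voting system on $V$, a time $t>0$, finitely many schedules, and $\delta>0$. There are a finite simple graph $G$, a time scale $T$, and disjoint nonempty vertex sets $(S_v)_{v\in V}$ such that the following holds for every $x\in\{0,1\}^V$ and each of the schedules $u$.*

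*Start $G$ with value $x_v$ on $S_v$ and either common value on all remaining vertices, and run $u$ at time scale $T$. Let $X$ be the voting system started at $x$ with resets $\kappa u$. There is a coupling under which, with probability at least $1-\delta$, at time $Tt$:*

*(a) every vertex of every $S_v$ has value $X_t(v)$;*

*(b) if $X_t$ is unanimous, then so is all of $G$.*

*This remains true if any set of nodes, and the corresponding sets $S_v$, are frozen.*

*Conversely, if a spin system admits a simulation satisfying (a), without checks, for every $t$ and $\delta$, then it is a voting system.*

We build successively richer classes of systems, each as a limit of the preceding one.

### 4.1 Stars as slow nodes

Let $H$ be a finite simple graph whose vertices are divided into *hubs* and *free vertices*, with every free vertex connected to some hub. Give each hub a speed $r_v>0$, and attach $k_v=\lceil kr_v^{-1/q}\rceil$ new leaves to it. A hub and these leaves form its *star*.

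If the hubs are held at $x$, the free vertices have a unique stationary law $\pi_x$. Indeed, copying outward along a spanning forest rooted at the hubs leads from every state to one fixed state. Let $n_v$ count the $H$-neighbors of $v$ that disagree with $v$.

**Lemma 3 (Star limit).** *There is $\kappa=\kappa(h)\in(0,1]$ such that the following holds with $T=k^q/(c\kappa)$. Start with every star unanimous, possibly freeze some stars, and run $u$ at time scale $T$. For $t>0$, as $k\to\infty$, the hub values at time $Tt$ converge in law to the time-$t$ state of the spin system with resets $\kappa u$ and flip rates*

$$r_v\,\mathbb E_{\pi_x}[n_v^q].\tag{3}$$

*With probability tending to one, every star is then unanimous, and the whole graph is unanimous if the hubs are.*

The proof is in Appendix A.

### 4.2 A link that transmits in one direction

A *skew link* from a tail hub $a$ to a head hub $b$ consists of three free vertices $z,y,e$, arranged as follows.

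```
a —— z —— y —— b
     |
     e
```

When $x_a=x_b$, the stationary link agrees with both ends. When $x_a\ne x_b$, let $\alpha$ be the stationary probability that $y$ disagrees with $b$, and $\beta$ the probability that $z$ disagrees with $a$.

**Lemma 4 (Unequal influence).** $\alpha>\beta>0$.

*Proof.* By label symmetry take $x_a=1$ and $x_b=0$, and identify vertices with their values. Let $\mu=\mathbb Ez$. Stationarity at $e$, $y$, and $z$ gives $\mathbb Ee=\mu$, $\mathbb Ey=\mu/2$, and

$$\mu=\mathbb E\,g\Big(\frac{1+y+e}3\Big)=\theta+(1-2\theta)\frac{3\mu}2-(1-3\theta)\,\mathbb E[ye].$$

Substituting $\mathbb E[ye]=\mu/2-\mathbb P(y=1,e=0)$ yields

$$\alpha-\beta=\frac{3\mu}2-1=\frac{1-3\theta}{\theta}\,\mathbb P(y=1,e=0).\tag{4}$$

From any state, the updates $y\leftarrow b$, $z\leftarrow y$, $e\leftarrow z$, $z\leftarrow a$, $y\leftarrow z$ can occur in this order. They pass through $z=0$ and end at $y=1,e=0$. Both events therefore have positive stationary probability. $\square$

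Put $\gamma=\alpha-\beta$. Join hubs $a=w_0,w_1,\dots,w_m,w_{m+1}=b$ by skew links from each hub to the next, and give $w_1,\dots,w_m$ a common large speed. With $x_a,x_b$ fixed, these intermediate hubs can always reach the state in which they all agree with $a$. Their stationary law is thus unique, and they can be eliminated.

If $x_a=x_b$, the chain contributes nothing to $n_a$ or $n_b$. Otherwise its stationary law lives on the closed class of states with a single disagreement, between $w_j$ and $w_{j+1}$. By (3), the position $j\in\{0,\dots,m\}$ moves right and left at rates in the ratio $\alpha:\beta$. Its stationary weights $\nu_j$ are proportional to $(\alpha/\beta)^j$. The contributions to $n_b$ and $n_a$ are then Bernoulli variables whose means satisfy

$$\alpha\nu_m\to\gamma,\qquad \beta\nu_0\to0\qquad(m\to\infty).$$

We call the limit a *diode* from $a$ to $b$. When its ends disagree, it adds a Bernoulli$(\gamma)$ variable to $n_b$, independently of all other links. It has no effect on $a$.

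### 4.3 Nodes with two inputs

A *pair node* $v$ has inputs $a,b\ne v$, possibly equal. If $j$ of the two inputs disagree with it, it flips at rate $r_vg(j/3)$. It does not affect its inputs. With $a=b$, it simply copies $a$, at any prescribed rate.

To obtain a pair node, add fast hubs $a',b'$. Run $M$ parallel diodes from $a$ to $a'$, and $M$ from $b$ to $b'$. Join $a',b',v$ to one new free vertex, the *junction*.

Up to its speed factor, $a'$ leaves the value $x_a$ at rate at most $1$, since only the junction can then contribute to $n_{a'}$. It returns at rate at least $M\gamma$, since $n^q\ge n$. The same holds for $b'$. Hence $(a',b')$ has a unique stationary law, under which it equals $(x_a,x_b)$ with probability at least $1-2/(1+M\gamma)$.

The hub $v$ is otherwise only the tail of diodes, so $n_v$ is the indicator that the junction disagrees with $v$. Eliminating $a',b'$ and letting $M\to\infty$ gives the rate $r_vg(j/3)$.

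### 4.4 Majority gates

We next make a node $v$ adopt $\mathrm{Maj}(x_a,x_b,x_d)$ at a prescribed rate. The inputs may include $v$. Set $z_0=d$, and add pair nodes $z_1,\dots,z_J$. The inputs of $z_1$ are $a,b$, and those of $z_{j+1}$ are $z_j,z_{j-1}$ for $j\ge1$. Let $v$ copy $z_J$.

Eliminate $z_1$, then $z_2$, and so on. Up to its speed, a pair node with input values $p,p'\in\{0,1\}$ flips upward and downward at rates

$$U=\theta(p+p')+(1-3\theta)pp',\qquad D=\theta(2-p-p')+(1-3\theta)(1-p)(1-p').$$

These are affine in each input separately. Each elimination therefore replaces $z_j$, in the remaining rates, by its stationary mean $p_j$, which depends only on $x_a,x_b,x_d$. We have $p_0=x_d$, $p_1=(x_a+x_b)/2$, and $p_{j+1}=U/(U+D)$ evaluated at $(p_j,p_{j-1})$. Direct expansion gives

$$\frac U{U+D}-\frac{p+p'}2=\frac{(1-3\theta)\big[p(1-p)(2p'-1)+p'(1-p')(2p-1)\big]}{2(U+D)}.\tag{5}$$

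On $[1/2,1]^2$ this is continuous and nonnegative. It vanishes only at $(1/2,1/2)$ and $(1,1)$.

Suppose the majority is $1$. Then either $p_1=1$ and $p_2\ge1/2$, or $p_1=1/2$ and $p_2\ge3/4$. By (5), all later $p_j$ are at least $1/2$, and for $j\ge2$ the sequence $2p_j+p_{j-1}$ is nondecreasing and at least $2$. Its increments tend to zero, so every limit point of $(p_j,p_{j-1})$ is a zero of (5) other than $(1/2,1/2)$. Thus $p_j\to1$. By symmetry, $p_j\to0$ when the majority is $0$. Letting $J\to\infty$ gives the gate.

### 4.5 Proof of Theorem 2

Every voting function is a formula in majority gates [11]. On at most two variables it is a coordinate. On more variables, use induction and

$$f(x)=\mathrm{Maj}\big(f(x_1,x_1,x_3,\dots),\ f(x_1,x_2,x_2,\dots),\ f(x_3,x_2,x_3,\dots)\big).$$

The identity holds because one term equals $f(x)$ and, by monotonicity, the other two bracket it. A formula of fast gates is acyclic, so for fixed $x$ it is absorbed in the state where its output is $f(x)$.

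For the mixture (2), let $\lambda_v=\sum_f\lambda_{v,f}$, and approximate the positive weights $\lambda_{v,f}/\lambda_v$ by positive dyadic rationals. Feed the formula outputs, with the corresponding multiplicities, into a complete binary tree of pair nodes. Let $v$ copy the root at rate $\lambda_v$. A pair node with fixed binary inputs has their average as its stationary mean. Eliminating the root, then its children, and so on, and finally the formulas, gives (2) with the dyadic weights.

Every step after Lemma 3 was either an elimination or a convergence of rates on a fixed finite state space. Each is uniform in the initial state and allows resets and frozen original nodes. In each elimination, unanimous slow nodes make $\pi_x$ the point mass at unanimity, so (b) is preserved. Choose the parameters in reverse order, ending with $k$, so that the finitely many errors sum to at most $\delta$. Taking $S_v$ to be the star of $v$ proves the first part.

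For the converse, give the vertices outside the sets $S_v$ the initial value $x_{v_0}$, for a fixed $v_0\in V$. Given the clocks and samples, every later vertex value is a voting function of $x$. Letting $\delta\to0$ shows that $x\mapsto\mathbb P_x(X_t(v)\ne x_v)$ lies in the cone generated by the functions $\mathbf 1\{f(x)\ne x_v\}$. This cone is finitely generated, hence closed. Dividing by $t$ and letting $t\to0$ gives (2). $\square$

The construction is local, and nodes with the same rule can receive identical gadgets. The graph is connected whenever the dependency graph of the voting system is connected, ignoring directions.

## 5 The attainable recovery probabilities

**Theorem 5 (Domination is the only constraint).** *Let $\mathcal U$ be a finite set of nonzero schedules and let $p:\mathcal U\to[0,1]$. Condition (1) holds if and only if, for every $\delta>0$, there are a finite connected simple graph $G$ and a time scale $T$ with*
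$$|\mathrm{Rec}_{G,T}(u)-p(u)|\le\delta\qquad\text{for all }u\in\mathcal U.$$

The difficulty is that the network has no built-in preference for the correct value, no constants, and no global clock. It must first extract a correct constant from arbitrarily sparse checks, and only then can it test the schedule.

*Proof.* Nothing changes before the first check, so a time shift does not affect recovery. Under common clocks and samples, extra checks can only increase the configuration. This proves necessity.

For sufficiency, multiply all schedules by $\kappa$, which preserves $\preceq$, and let their supports lie in $[0,S]$. By Theorem 2, it suffices to build a connected voting system with the following property. Started from $\mathbf 0$ with resets $u$, at some fixed time after $S$ it is $\mathbf 1$ with probability close to $p(u)$, and $\mathbf 0$ with probability close to $1-p(u)$. Below, "with high probability" means that the parameters introduced in that step can make the error arbitrarily small.

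**Step 1: shielding nodes from resets.** Give a node $v$ two helpers $v',v''$. At rate $R$ each of the three adopts their majority, and at rate $R\varepsilon$ the node $v'$ copies $v$. Under these fast rules, a lone flip of $v$ converts the triple with probability $\varepsilon'=\varepsilon/(1+\varepsilon)$, and a lone flip of a helper never does.

Divide the original rates of $v$ by $\varepsilon'$. By Lemma 1, as $R\to\infty$ the triple acts as one node with the original rule and resets $\varepsilon'u$. Letting $\varepsilon\to0$, we may declare any nodes *shielded* from resets. The others are *exposed*.

**Step 2: extracting a correct constant.** The *source* consists of exposed seeds $a_1,\dots,a_m$ and an array of exposed sensors $b_{ij}$, with $m$ rows of length $m^4$.

Consider the subsets of the array that contain a full row and meet every row. Any two intersect. Extend them to a maximal intersecting family. Such a family is closed upward and contains exactly one of each complementary pair, so its indicator $Q$ is a voting function. Each seed adopts $Q(b)$ at rate $\sqrt m$, and each sensor in row $i$ copies $a_i$ at rate $m^2$.

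Each $u\in\mathcal U$ is bounded below by a positive constant on some interval $I$. As $m\to\infty$, the following events have probability tending to one.

- *Every row contains a $1$ throughout $I$, apart from its first $m^{-2}$ time units.* Divide $I$ into slots of length $m^{-2}$. With probability $\Omega(m^{-2})$, a sensor is reset in a given slot and does not copy during that slot or the next. A union bound over rows and slots gives failure probability $O(m^3)e^{-\Omega(m^2)}$.
- *Some seed and its entire row equal $1$ at a time in the first half of $I$, after the first slot.* The first reset of a seed in $I$ occurs after expected time $O(1/m)$. During the next $1/m$ time units, that seed updates with probability at most $m^{-1/2}$. Some sensor in its row fails to copy it with probability at most $m^4e^{-m}$.

From then until the end of $I$, this seed and its row stay at $1$, and $Q(b)=1$. With high probability, every seed updates in the third quarter of $I$ and every sensor in the fourth. The source is then all $1$ and remains so. Write $r=a_1$.

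**Step 3: recognizing a schedule.** Fix $\mathcal A\subseteq\mathcal U$ closed upward under $\preceq$, and let $\mathcal B=(\mathcal U\setminus\mathcal A)\cup\{0\}$. Add a shielded node $w$, which for now has no rule and stays at $0$.

Put $t_0=S+1$ and $J=\lfloor\rho t_0\rfloor$. A *probe* is a chain $y_0,\dots,y_J$ in which only $y_0$ is exposed. At rate $\rho$, the node $y_0$ copies $w$, and at rate $\rho$ each later node copies its predecessor. Tracing values backward gives

$$\mu_j^u(t):=\mathbb P(y_j(t)=1)=\mathbb E\Big[1-\exp\Big(-\int_{t-\Gamma_{j+1}}^{t-\Gamma_j}u\Big)\Big],$$

where $\Gamma_0=0$ and $\Gamma_1,\Gamma_2,\dots$ are the arrival times of a rate-$\rho$ Poisson process. Let $\rho\to\infty$ and $t_\rho\to t_*\in[0,\infty]$. For all but finitely many $\tau\in(0,t_0)$, dominated convergence gives

$$\rho\,\mu^u_{\lfloor\rho\tau\rfloor}(t_\rho)\longrightarrow u(t_*-\tau),\tag{6}$$

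with the convention $u(\infty)=0$.

For large $\rho$, the coordinatewise inequality $\mu^v(t)\ge\mu^u(t_0)$ fails for every $u\in\mathcal A$, $v\in\mathcal B$, and $t\ge0$. Otherwise, (6) along a subsequence would give $v(t_*-\tau)\ge u(t_0-\tau)$ for almost every $\tau\in(0,t_0)$. This means $u\preceq v$ or $u=0$, both impossible.

Fix such a $\rho$. The curve $\mu^v$ is continuous, starts at $0$, and tends to $0$, so its range is compact. Hence there is $\eta>0$ with

$$\max_j\big(\mu_j^u(t_0)-\mu_j^v(t)\big)\ge3\eta\qquad(u\in\mathcal A,\ v\in\mathcal B,\ t\ge0).\tag{7}$$

Take many independent probes, with empirical mean vector $\widehat\mu$. Let $F$ indicate that $\widehat\mu\ge\mu^u(t_0)-2\eta\mathbf 1$ for some $u\in\mathcal A$. This is a monotone function of the probes, and $F(\mathbf 0)=0$ by (7).

With high probability, $\widehat\mu(t)$ differs from its mean by less than $\eta$ in every coordinate for all $t\ge0$. On bounded intervals this is the fluid limit for independent finite chains [15]. For large times it follows because a probe that is all $0$ after time $S$ stays so. On this event:

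- under a schedule in $\mathcal B$, $F=0$ at all times, by (7);
- under a schedule in $\mathcal A$, $F=1$ on a fixed interval beginning at $t_0$, by continuity.

**Step 4: turning recognition into consensus.** Add a shielded node $d$. Put $\Phi=d\vee F$, and let $\Phi^*(x)=1-\Phi(\mathbf 1-x)$. At a large rate, $d$ adopts

$$(r\wedge w)\vee(r\wedge\Phi)\vee(w\wedge\Phi^*).$$

This equals $0,\Phi,\Phi^*,1$ when $(r,w)=(0,0),(1,0),(0,1),(1,1)$, respectively, so it is a voting function. For a large fixed $t_1$, with high probability the state at time $t_1$ lies in

$$\begin{aligned}\mathcal C_1&=\{\text{the source and }d\text{ are all }1\}&&\text{under }\mathcal A,\\ \mathcal C_0&=\{\text{the probes, }w,\text{ and }d\text{ are all }0\}&&\text{under }\mathcal B.\end{aligned}$$

Now let $w$ and every source node also copy $d$, at a rate so small that with high probability no such update occurs before $t_1$.

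Once resets have ended, $\mathcal C_0$ and $\mathcal C_1$ are both closed. From any state, the system can reach unanimity at the current value of $d$: let $w$ and the source copy $d$, and then let the value pass down the probes. So it is absorbed at $\mathbf 1$ from $\mathcal C_1$ and at $\mathbf 0$ from $\mathcal C_0$. This realizes $p=\mathbf 1_{\mathcal A}$.

**Step 5: intermediate probabilities.** For large $n$, the sets $\mathcal A_i=\{u:p(u)\ge i/n\}$, $1\le i\le n$, are closed upward by (1). Build a separate system $V_i$ for each. At a fixed late time, with high probability each is unanimous and exactly $\lfloor np(u)\rfloor$ are correct.

Let $K_i$ be the sum, over the nodes of $V_i$, of the probability that flipping that node alone converts a unanimous $V_i$. It is the same for both values by label symmetry, and it is positive by Step 4. For each $j\ne i$, let every node of $V_i$ copy the node $d$ of $V_j$ at rate $\zeta/K_i$.

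As $\zeta\to0$, these updates do not affect the initial phase. On the time scale $1/\zeta$, Lemma 1 shows that each $V_i$ adopts the value of each other $V_j$ at rate one. In this limit the number of correct systems is a martingale, so correct consensus has probability $\lfloor np(u)\rfloor/n$. A sufficiently late fixed time gives the required system. $\square$

**Corollary 6 (Spread checks against a full pulse).** *For every $B,\delta>0$, there is a connected simple graph on which constant-rate verification with fuel $B$ recovers with probability at least $1-\delta$. On every connected $N$-vertex graph, a pulse of $K\le N/2$ consecutive uniform checks recovers from the all-wrong state with probability at most $K/N$.*

*Proof.* For the first claim, apply Theorem 5 to $u=B\mathbf 1_{[0,1]}$.

For the second, condition on the clocks and samples after the pulse. The eventual consensus is a voting function of the post-pulse state, so any two successful target sets intersect. By the Erdős–Ko–Rado theorem [16], an intersecting family contains at most a fraction $j/N$ of the $j$-sets when $j\le N/2$. Given its size $j\le K$, the set of checked vertices is uniform. $\square$

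## 6 Peak verification capacity in the plane

Because the simulation is local, it also applies to infinite graphs. A policy has *peak rate* $\bar u$ if each update becomes a check with conditional probability at most $\bar u$. That probability may depend on the vertex and the history.

**Theorem 7 (A barrier without density or expansion).** *For every $\delta>0$ there are a connected, simple, planar, doubly periodic graph of bounded degree and a rate $\bar u>0$ with the following property. Start from the all-wrong state and use any policy of peak rate $\bar u$. Then each vertex in a fixed nonempty periodic set is wrong with probability at least $1-\delta$ at every time.*

We use Toom's theorem [13] in the following form [17, Theorem 2 and Proposition 3]. Let $A_1,A_2,A_3\subset\mathbb Z^2$ be finite nonempty sets whose convex hulls have no common point. All sites start occupied. Site $i$ is occupied at step $n$ if some $i+A_j$ was fully occupied at step $n-1$ and $(i,n)$ is not faulty. If faults are independent and their probability tends to zero, then the occupation probability tends to one, uniformly in $n$. By [18], the same holds for faults with a fixed finite range of dependence.

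*Proof.* Let each site of $\mathbb Z^2$ adopt, at rate one, the majority of itself and its north and east neighbors. Define blocks $Q_i=\ell i+\{0,\dots,\ell-1\}^2$ and

$$A_1=\{0,\dots,7\}^2\setminus\{0\},\qquad A_2=\{0\}\times\{0,\dots,7\},\qquad A_3=\{0,\dots,7\}\times\{0\}.$$

Their convex hulls have no common point. Freeze the sites outside $\Lambda=\{0,\dots,8\ell-1\}^2$ at the correct value. We claim that if the blocks indexed by some $A_j$ start wrong, then $Q_0$ is wrong at time $6\ell$ with probability tending to one as $\ell\to\infty$.

A wrong site changes only when its north and east neighbors are both correct. For the correct value to descend a wrong column from outside $\Lambda$ to height $\ell$, a total of $7\ell$ specified clocks must ring in order. By time $6\ell$ this has probability $e^{-\Omega(\ell)}$. The same holds along rows, which settles $A_2$ and $A_3$.

For $A_1$, the same estimate keeps the north and east borders of $Q_0$ wrong. A site of $Q_0$ then becomes and stays wrong at its first ring after its north and east neighbors have done so. The completion time is at most a maximum, over at most $4^\ell$ directed paths, of sums of $2\ell$ independent unit exponentials. By Chernoff's bound it exceeds $6\ell$ with probability at most $(16e^{-3})^\ell\to0$. This proves the claim.

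Fix a large $\ell$. Apply Theorem 2 to the finitely many gates with an input or output in $\Lambda$, freezing the sites outside $\Lambda$. Use one gate from Section 4.4 per site, with $z_0=v$, even $J$, and identical parameters. Repeating this gadget at every site defines the periodic graph.

To see that it is planar, place $z_j$ at $(j,j\bmod2)$ and draw the double arc from $z_J$ to $z_0$ below the strip. Both $z_0$ and $z_1$ lie on the outer face. The north and east lattice edges enter $z_1$, and the south and west edges leave $z_0$, so the gadgets fit together without crossings. The two incoming arcs at each pair node are consecutive and can be merged at its junction. The remaining operations are parallel duplication, subdivision, and addition of leaves, all of which preserve planarity.

Mark each clock ring independently with probability $\bar u$. By monotonicity, it suffices to treat the policy that checks at every mark. For this policy the probability of being correct is nondecreasing in time, so it suffices to consider multiples of $6\ell T$.

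Call a block *occupied* if the stars $S_v$ of all its sites are wrong. In the $n$th time interval, use the actual clocks and samples to run the three frozen processes associated with $\ell i+\Lambda$. The $j$th starts with the stars of the blocks $i+A_j$ wrong and everything else correct. Call $(i,n)$ *faulty* if one of these processes fails to end with $Q_i$ occupied, or if a mark occurs in their finite region.

By monotonicity, the occupied blocks dominate Toom's process with these faults. The range of dependence, measured in blocks, is an absolute constant. Choosing $\ell$, then the simulation, then $\bar u$ makes the fault probability arbitrarily small. Toom's theorem gives the result for the stars $S_v$. $\square$

**Remark 8 (Sampling is essential).** Suppose instead that a vertex takes the majority of all its neighbors and keeps its value at a tie. Then no doubly periodic graph has such a barrier, by a cohesive-set argument (compare [19]). From an $n\times n$ array of periods, repeatedly delete any vertex with more neighbors outside the remaining set than inside. Each deletion reduces the edge boundary, so only $O(n)$ vertices are deleted, and a whole period survives when $n$ is large. Every vertex therefore lies in a finite set that stays correct once it is all correct. Any constant positive check rate eventually makes it so.

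## 7 Scope and open questions

The graphs come from nested limits. They are large, and we have not estimated their size or degrees. The results limit what can be proved for all networks and do not predict the behavior of a typical one. In Theorem 5 the time scale is chosen together with the graph. Stretching preserves the fuel and shape of every schedule, but makes its instantaneous rate small.

Three questions remain. How large must a graph be to simulate a given voting system to a given accuracy? Does universality persist for regular graphs, where leaves are unavailable? Does three-majority on the square lattice itself have a positive peak-rate barrier?

## 8 Conclusion

Sampled majority on undirected graphs can simulate exactly the voting systems, because one pendant vertex is enough to make influence along a path unequal. As a result, pointwise domination is the only comparison of verification schedules that holds on every graph and at every time scale. A recommendation to concentrate checks, or to spread them, needs assumptions about the network beyond reciprocity and a common update rule.

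## Appendix A. Proof of the star limit

### A.1 An isolated star

Consider a star with $k$ leaves and no checks. Let $D_t$ count the leaves that disagree with the hub. Until the hub next flips, each of them comes into agreement at rate one, and the hub flips at rate $g(D_t/k)\le CD_t/k$ for a constant $C=C(h)$.

For this pure-death process, $\mathbb E\int_0^\infty (D_t/k)\,dt\le1$. By Jensen's inequality, from any state the hub never flips again with probability at least $e^{-C}$. The number of flips therefore has a geometric tail, uniformly in $k$. Also, from any state the star is unanimous after time $2\log k$ with probability at least $e^{-C}-1/k$. By iteration, it is unanimous by any time of order $\sqrt k$ with probability tending to one.

Suppose $D_0/k\to s$. The pure-death process satisfies

$$\mathbb E\int_0^\infty|D_t/k-se^{-t}|\,dt\le|D_0/k-s|+2k^{-1/2},$$

and, by monotonicity of its paths, $D_t/k\to se^{-t}$ uniformly in probability. Since $g$ is Lipschitz, the next flip time, possibly infinite, converges in law to a time $\tau$ with hazard $g(se^{-t})$. The disagreeing fraction just after a flip converges jointly to $1-se^{-\tau}$. By induction on $j$, the probability of exactly $j$ further flips converges to a limit depending only on $s$.

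Take $s=1$, as after a lone flip of the hub. The star is converted exactly when the number of further flips is even. By the uniform tail bound, this probability converges to some $\kappa\ge e^{-C}$.

### A.2 Quiet periods

Return to the graph of Lemma 3, on a horizon $O(T)$. A *quiet period* begins with every star unanimous and ends when a hub changes value.

During it, leaves become discordant only through checks. Checks reach a star at rate $O(k/T)=O(k^{1-q})$, and each is undone at rate at least $1/2$. So the number $D_v$ of discordant leaves of $v$ is dominated, at each time, by a Poisson variable of mean $O(k^{1-q})$.

Ordinary updates flip $v$ at rate

$$(1-O(1/T))\;g\Big(\frac{n_v+D_v}{k_v+\deg_Hv}\Big).$$

The total rate of hub changes, restricted to times when some $D_v>0$, has expected integral $O(Tk^{-q}k^{1-q})=o(1)$. At all other times the displayed rate is $(r_vn_v^q+o(1))/(\kappa T)$.

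The free vertices receive $O(1)$ checks in expectation, and between these they follow the finite chain with stationary law $\pi_x$. By the ergodic theorem, the integrated rates on the scale $T$ converge in probability to deterministic limits, uniformly over the initial free state. The rescaled end time of the period, and the hub that changes, thus converge in law to the first event of independent Poisson processes with rates

$$\kappa^{-1}r_v\,\mathbb E_{\pi_x}[n_v^q]+u(t)\,\mathbf 1\{x_v=0\},\tag{8}$$

one for each unfrozen hub. With probability tending to one, all stars are unanimous just before this change.

### A.3 Excursions and composition

Follow a change at $v$ for time $\sqrt k$. Some check occurs in this time with probability $O(k^{3/2-q})=o(1)$. In the absence of checks, another hub flips with probability $O(k^{1/2-q})$. The update probabilities of $v$ differ from those in an isolated star by $O(1/k)$, so the two stars can be coupled with failure probability $O(k^{-1/2})$.

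By A.1, with probability tending to one this excursion ends with every star unanimous, and it converts the star of $v$ with probability $\kappa+o(1)$. A new quiet period then begins.

The rates (8) are bounded, so the number of excursions before time $Tt$ is tight, and their total length is $o(T)$ in probability. By the strong Markov property, the hub process converges to the process (8) thinned by $\kappa$. This has flip rates (3) and resets $\kappa u$.

Almost surely, no event of (8) occurs exactly at time $t$. Hence, with probability tending to one, the last $\sqrt k$ time units before $Tt$ lie in a quiet period and contain no check. In that time every star leaf updates with probability tending to one. If the hubs are unanimous, the finitely many free vertices are also absorbed at their value. This proves Lemma 3. $\square$
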